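\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Single-Potential Proof of Curvature-Independent Distributed Regret Bounds on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits the $O(\sqrt T)$ and $O(\log T)$ regret bounds of Cai, Sahinoglu and Shahrampour for Distributed Riemannian Online Gradient Descent (D-ROGD) with horospherically convex (h-convex) and strongly h-convex losses. Their proof imports four geometric lemmas and solves a recursion for the disagreement among the agents. We show that no such recursion is needed. Each consensus step lowers the mean squared distance to the comparator, and this decrease pays for the disagreement that the same step leaves behind. Both bounds then follow from one telescoping sum. The proof is self-contained given the gradient of the squared distance and the law of cosines in nonpositive curvature. It uses the original algorithm, assumptions and step sizes, and it reduces the network term of each bound by a factor of at least two.
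\end{abstract}

\section{Introduction}

Covariance matrices and hyperbolic embeddings are common examples of decision variables that live on a Hadamard manifold. When the data arrive over time at the nodes of a network, each node must commit to such a variable before seeing its next loss, and can consult only its neighbors. Performance is then measured by regret against a single decision chosen with hindsight.

For geodesically convex (g-convex) losses, the usual analysis of gradient descent involves a lower bound on the sectional curvature \cite{zhang}. Cai, Sahinoglu and Shahrampour \cite{cai} proved that this dependence disappears for D-ROGD when the losses are h-convex. Their argument follows two sequences. The first is the mean squared distance to the comparator, which consensus cannot increase, by Jensen's inequality. The second is the Fr\'echet variance of the agents. It is controlled by combining the contraction theorem of Chen and Sun \cite{chen} with a bound on each agent's displacement, unrolling the resulting recursion, and summing over time.

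We follow only the first sequence. A consensus step lowers it by at least the average optimal value $E$ of the agents' Fr\'echet-mean problems, which contributes $-E/(2\eta)$ to the regret bound at step size $\eta$. The disagreement left by that step is $O(\sqrt E)$. The two terms add up to at most $O(\eta)$, whatever the value of $E$, so it is never necessary to show that the agents are close to one another. This has the following consequences.

\begin{itemize}
\item \textbf{Network error without a recursion.} An inequality about a single consensus step (Lemma~\ref{lem:net}) takes the place of Jensen's inequality, the contraction theorem and the cumulative network-error lemma of \cite{cai}.
\item \textbf{One proof for both regimes.} The two main theorems of \cite{cai} are cases of one estimate (Theorem~\ref{thm:main}). Every lemma we use is proved here from two textbook facts.
\item \textbf{A smaller constant.} With $\sigma$ the second singular value of the communication matrix, the factor $\sigma/(1-\sigma)$ in \cite{cai} becomes $\sigma^2/(1-\sigma^2)$.
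\end{itemize}

\subsection{Literature Review}

\noindent\textbf{Horospherical Convexity.}
Lewis et al.\ \cite{lewis} used horoballs to analyze subgradient steps without a lower curvature bound. The function class studied here was introduced independently by Goodwin et al.\ \cite{goodwin} and by Criscitiello and Kim \cite{ck}, who also defined its strongly convex version. Sahinoglu and Shahrampour \cite{ss} obtained the single-agent regret bounds, extending \cite{zinkevich,hazan}. Our one-step estimate, Lemma~\ref{lem:local}, is known from \cite[Lemma~2]{ck} and \cite{ss}. We include a short proof that covers both regimes.

\noindent\textbf{Fr\'echet-Mean Consensus.}
The iteration analyzed in \cite{cai} was proposed for g-convex losses in \cite{chen}. Hu et al.\ \cite{hu} later obtained curvature-free regret for a proximal variant, again through Jensen's inequality and an unrolled contraction. Nguyen and Uribe \cite{nu} extended the contraction to positive curvature. They use Sturm's variance inequality \cite{sturm}, in a curvature-adjusted form, both to prove contraction and to show that consensus does not increase the distance to a minimizer. Their disagreement bounds are then derived from the contraction.

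Lemma~\ref{lem:net} is a close relative of these contraction estimates, and its tools are not new. Lemma~\ref{lem:var} is Sturm's inequality with a constraint. Passing to the tangent space at a barycenter in order to use a linear spectral gap goes back to Wang \cite{wang} and Izeki and Nayatani \cite{in}. The decrease of a quadratic potential under averaging is familiar from Euclidean consensus \cite{noot} and from nonlinear spectral calculus \cite{mn}. Our contribution is to offset the network error of D-ROGD directly against this decrease.

\section{Preliminaries}

Throughout, $\M$ is a Hadamard manifold with distance $d$. Each exponential map $\Exp_x:T_x\M\to\M$ is a diffeomorphism with inverse $\Log_x$, all geodesics are minimizing, and $\|\Log_x y\|=d(x,y)$. We use two standard facts, valid for all $c,x,y\in\M$ \cite{petersen}:
\begin{align}
\operatorname{grad}_x d^2(x,y)&=-2\Log_x y, \label{eq:grad}\\
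d(x,y)&\ge\|\Log_c x-\Log_c y\|. \label{eq:cos}
\end{align}
The square of \eqref{eq:cos} is the law of cosines in nonpositive curvature.

\subsection{Problem Formulation}

\subsubsection{Decentralized Online Riemannian Optimization}
In round $t=1,\dots,T$, agent $i\in\{1,\dots,n\}$ plays a point $x_{i,t}$ of a set $\X\subseteq\M$ and then queries a private loss $f_{i,t}:\M\to\mathbb R$. Write $f_t:=\frac1n\sum_i f_{i,t}$, and let $x^*$ minimize $\sum_t f_t$ over $\X$. The regret is
\begin{equation}
\Reg(T):=\sum_{t=1}^T\Big(\frac1n\sum_{i=1}^n f_t(x_{i,t})-f_t(x^*)\Big).
\end{equation}

\subsubsection{Horospherical Convexity}
Given $x\in\M$ and $g\in T_x\M$, let $\gamma(s):=\Exp_x(-sg)$ and set
\begin{align*}
Q^\mu_{x,g}(p)&:=\frac\mu2\,d^2\big(\gamma(1/\mu),p\big)-\frac{\|g\|^2}{2\mu}\qquad(\mu>0),\\
Q^0_{x,g}(p)&:=\|g\|\lim_{s\to\infty}\big(d(\gamma(s),p)-s\|g\|\big).
\end{align*}
Thus $Q^0_{x,g}$ is the scaled Busemann function written $B_{x,g}$ in \cite{cai}.

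\begin{definition}[h-convexity \cite{ck}]
For $\mu\ge0$ and $f:\M\to\mathbb R$, let $\partial^h_\mu f(x)$ consist of the vectors $g\in T_x\M$ with
\begin{equation}\label{eq:hconv}
f(p)-f(x)\ge Q^\mu_{x,g}(p)\quad\text{for all }p\in\M.
\end{equation}
If this set is nonempty for every $x$, then $f$ is called h-convex (when $\mu=0$) or $\mu$-strongly h-convex (when $\mu>0$).
\end{definition}

\subsection{Assumptions}

The hypotheses are those of \cite{cai}.

\begin{assumption}[Feasible set]\label{as:set}
$\X$ is a compact g-convex set of diameter at most $D$.
\end{assumption}

\begin{assumption}[Network connectivity]\label{as:net}
The agents communicate through a symmetric doubly stochastic matrix $W=(w_{ij})$ whose second-largest singular value $\sigma$ is less than $1$.
\end{assumption}

Since $W$ has norm one, fixes $\mathbf 1$ and preserves $\mathbf 1^\perp$, we have $\sigma=\|W-\frac1n\mathbf 1\mathbf 1^\top\|_2$. We put
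\begin{equation}\label{eq:rho}
\rho:=\frac{\sigma^2}{1-\sigma^2}\le\frac12\cdot\frac{\sigma}{1-\sigma}.
\end{equation}

\begin{assumption}[Local losses]\label{as:loss}
For some $r>0$, all the $f_{i,t}$ are $L$-Lipschitz on $\X_r:=\{x:d(x,\X)\le r\}$.
\end{assumption}

\subsection{Auxiliary Geometric Lemmas}

The first lemma covers both weighted means and the nearest-point projection $P_\X$, which is the case of a single point.

\begin{lemma}[Variance inequality]\label{lem:var}
Let $z_1,\dots,z_k\in\M$, let $w_j\ge0$ sum to one, and let $x$ minimize $\sum_jw_jd^2(\cdot,z_j)$ over $\X$. Then, for all $p\in\X$,
\begin{gather}
\sum_jw_j\langle\Log_xz_j,\Log_xp\rangle\le0,\label{eq:opt}\\
d^2(x,p)+\sum_jw_jd^2(x,z_j)\le\sum_jw_jd^2(z_j,p).\label{eq:var}
\end{gather}
\end{lemma}

\begin{proof}
The geodesic from $x$ to $p$ stays in $\X$, so the objective has nonnegative derivative at $x$ in the direction $\Log_xp$. By \eqref{eq:grad}, this is \eqref{eq:opt}. By \eqref{eq:cos},
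\[
d^2(z_j,p)\ge d^2(x,p)+d^2(x,z_j)-2\langle\Log_xz_j,\Log_xp\rangle .
\]
Averaging with the weights $w_j$ and using \eqref{eq:opt} gives \eqref{eq:var}.
\end{proof}

The minimizer exists by compactness and is unique by \eqref{eq:var}.

\begin{lemma}[Local step]\label{lem:local}
Let $f$ be $L$-Lipschitz on $\X_r$, and let $\mu\ge0$ and $\eta>0$ satisfy $\mu\eta\le1$. Let $x\in\X$, $g\in\partial^h_\mu f(x)$ and $y:=P_\X(\Exp_x(-\eta g))$. Then, for all $p\in\X$,
\begin{equation}\label{eq:local}
f(x)-f(p)\le\frac{\eta L^2}{2}+\frac{(1-\mu\eta)\,d^2(x,p)-d^2(y,p)}{2\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma(s):=\Exp_x(-sg)$. For now let $p$ be any point of $\M$, and put $\varphi(s):=d^2(\gamma(s),p)-s^2\|g\|^2$. For any $s_0$, inequality \eqref{eq:cos} at $c=\gamma(s_0)$ gives
\[
\varphi(s)\ge\|(s-s_0)\dot\gamma(s_0)-\Log_cp\|^2-s^2\|g\|^2 .
\]
The right side is affine in $s$, and equality holds at $s_0$. Hence $\varphi$ is convex, and $m(s):=(\varphi(s)-\varphi(0))/(2s)$ is nondecreasing for $s>0$. Moreover,
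\[
m(1/\mu)=Q^\mu_{x,g}(p)-\tfrac\mu2\,d^2(x,p).
\]
For $\mu>0$ this is the definition of $Q^\mu_{x,g}$. For $\mu=0$ it holds as a limit at infinity, because $\varphi(s)=2s\|g\|\beta(s)+\beta(s)^2$, where $\beta(s):=d(\gamma(s),p)-s\|g\|$ is bounded. Since $\eta\le1/\mu$, \eqref{eq:hconv} yields
\begin{equation}\label{eq:slope}
m(\eta)+\tfrac\mu2\,d^2(x,p)\le f(p)-f(x).
\end{equation}

For $p=\gamma(-\varepsilon)$ with small $\varepsilon>0$, we have $m(\eta)=\varepsilon\|g\|^2$, while the right side of \eqref{eq:slope} is at most $L\varepsilon\|g\|$. So $\|g\|\le L$. For $p\in\X$, \eqref{eq:var} with the single point $\gamma(\eta)$ gives $d(y,p)\le d(\gamma(\eta),p)$. Therefore $2\eta\,m(\eta)\ge d^2(y,p)-\eta^2L^2-d^2(x,p)$, and \eqref{eq:slope} implies \eqref{eq:local}.
\end{proof}

\section{Algorithm and Main Results}

\subsection{Distributed Riemannian Online Gradient Descent}

D-ROGD \cite{cai} starts all agents at one point, $x_{i,1}=x_1\in\X$. In round $t$, agent $i$ receives an arbitrary $g_{i,t}\in\partial^h_\mu f_{i,t}(x_{i,t})$ and sets
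\begin{align}
y_{i,t+1}&=P_\X\big(\Exp_{x_{i,t}}(-\eta_tg_{i,t})\big),\label{eq:step}\\
x_{i,t+1}&=\argmin_{z\in\X}\sum_{j=1}^nw_{ij}\,d^2(z,y_{j,t+1}).\label{eq:cons}
\end{align}
Let $\Delta_t:=n^{-2}\sum_{i,j}d(x_{i,t},x_{j,t})$. Averaging the Lipschitz bound $f_{j,t}(x_{i,t})\le f_{j,t}(x_{j,t})+L\,d(x_{i,t},x_{j,t})$ over $i$ and $j$ shows that
\begin{equation}\label{eq:decomp}
\Reg(T)\le\sum_{t=1}^T\big(R_t+L\Delta_t\big),
\end{equation}
where $R_t:=\frac1n\sum_j\big(f_{j,t}(x_{j,t})-f_{j,t}(x^*)\big)$ is the optimization error and $L\Delta_t$ accounts for the network error.

\subsection{Network Error from a Single Consensus Step}

The next lemma shows that one quantity $E$ bounds the progress of a consensus step from below and controls the remaining disagreement from above. The inputs are arbitrary points of $\X$.

\begin{lemma}[Consensus step]\label{lem:net}
Let Assumptions~\ref{as:set} and~\ref{as:net} hold. Given $y_1,\dots,y_n\in\X$, let $x_i$ minimize $\sum_jw_{ij}d^2(\cdot,y_j)$ over $\X$, and put $E:=\frac1n\sum_{i,j}w_{ij}d^2(x_i,y_j)$. Then, for all $p\in\X$,
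\begin{gather}
\frac1n\sum_id^2(x_i,p)+E\le\frac1n\sum_jd^2(y_j,p),\label{eq:gain}\\
\frac1{n^2}\sum_{i,j}d(x_i,x_j)\le2\sqrt{\rho E}.\label{eq:spread}
\end{gather}
\end{lemma}

\begin{proof}
Apply \eqref{eq:var} to each $x_i$ and average over $i$. The columns of $W$ sum to one, so this gives \eqref{eq:gain}.

Let $c$ minimize $\sum_id^2(\cdot,x_i)$ over $\X$. Put $u_i:=\Log_cx_i$ and $v_j:=\Log_cy_j$, and define $a,b\ge0$ by
\[
a^2:=\frac1n\sum_i\|u_i\|^2,\qquad b^2:=\frac1n\sum_j\|v_j\|^2 .
\]
Since $y_j\in\X$, \eqref{eq:opt} gives $\sum_i\langle u_i,v_j\rangle\le0$ for each $j$. Thus
\[
\frac1n\sum_{i,j}w_{ij}\langle u_i,v_j\rangle\le\frac1n\sum_{i,j}\Big(w_{ij}-\frac1n\Big)\langle u_i,v_j\rangle\le\sigma ab,
\]
by $\|W-\frac1n\mathbf 1\mathbf 1^\top\|_2=\sigma$, applied in each orthonormal coordinate of $T_c\M$, and Cauchy--Schwarz. Now \eqref{eq:cos} gives
\begin{align*}
E&\ge\frac1n\sum_{i,j}w_{ij}\|u_i-v_j\|^2\ge a^2+b^2-2\sigma ab\\
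&=(a-\sigma b)^2+(1-\sigma^2)\,b^2\ge(1-\sigma^2)(a^2+E),
\end{align*}
where the last step uses \eqref{eq:gain} with $p=c$. Rearranging, $a^2\le\rho E$. Finally, $d(x_i,x_j)\le\|u_i\|+\|u_j\|$, so the left side of \eqref{eq:spread} is at most $\frac2n\sum_i\|u_i\|\le2a$.
\end{proof}

\subsection{Main Results}

\begin{theorem}[Regret of D-ROGD]\label{thm:main}
Let Assumptions~\ref{as:set}--\ref{as:loss} hold, and let every $f_{i,t}$ be h-convex ($\mu=0$) or every $f_{i,t}$ be $\mu$-strongly h-convex ($\mu>0$). Take $\eta_t=1/(\lambda+\mu t)$, where $\lambda\ge0$ and $\lambda+\mu>0$. Then
\begin{equation}\label{eq:main}
\Reg(T)\le\frac{\lambda D^2}{2}+\Big(2\rho+\frac12\Big)L^2\sum_{t=1}^T\eta_t .
\end{equation}
In particular, for h-convex losses and $\eta_t=1/\sqrt T$,
\begin{equation}\label{eq:sqrt}
\Reg(T)\le\Big(\frac{2L^2\sigma^2}{1-\sigma^2}+\frac{L^2+D^2}{2}\Big)\sqrt T,
\end{equation}
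and for $\mu$-strongly h-convex losses and $\eta_t=1/(\mu t)$,
\begin{equation}\label{eq:log}
\Reg(T)\le\frac1\mu\Big(\frac{2L^2\sigma^2}{1-\sigma^2}+\frac{L^2}{2}\Big)(1+\log T).
\end{equation}
\end{theorem}

\begin{proof}
Define the potential
\[
\Phi_t:=\frac{\lambda+\mu(t-1)}{2n}\sum_{i=1}^nd^2(x_{i,t},x^*),
\]
and let $E_t$ be the quantity $E$ of Lemma~\ref{lem:net} for the consensus step \eqref{eq:cons} of round $t$. Note that $(1-\mu\eta_t)/\eta_t=\lambda+\mu(t-1)\ge0$. Average \eqref{eq:local} over the agents and apply \eqref{eq:gain}, both with $p=x^*$, to get
\[
R_t\le\frac{\eta_tL^2}{2}+\Phi_t-\Phi_{t+1}-\frac{E_t}{2\eta_t}.
\]
By \eqref{eq:spread} and the arithmetic--geometric mean inequality,
\[
L\Delta_{t+1}\le2L\sqrt{\rho E_t}\le2\rho L^2\eta_t+\frac{E_t}{2\eta_t}.
\]
Adding the two inequalities cancels $E_t$:
\begin{equation}\label{eq:round}
R_t+L\Delta_{t+1}\le\Big(2\rho+\frac12\Big)L^2\eta_t+\Phi_t-\Phi_{t+1}.
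\end{equation}
Sum over $t=1,\dots,T$. Since $\Delta_1=0\le\Delta_{T+1}$, the left side sums to at least $\Reg(T)$ by \eqref{eq:decomp}. Since $\Phi_1\le\lambda D^2/2$ and $\Phi_{T+1}\ge0$, we obtain \eqref{eq:main}. The choice $\mu=0$, $\lambda=\sqrt T$ gives \eqref{eq:sqrt}. The choice $\lambda=0$, with $\sum_{t\le T}1/t\le1+\log T$, gives \eqref{eq:log}.
\end{proof}

The two main theorems of \cite{cai} are \eqref{eq:sqrt} and \eqref{eq:log} with $\sigma/(1-\sigma)$ in place of $\sigma^2/(1-\sigma^2)$. Both therefore follow from \eqref{eq:rho}.

\begin{remark}
The proof does not appeal to Jensen's inequality for Fr\'echet means, to nonexpansiveness of $P_\X$ between arbitrary points, or to the fact that unconstrained means stay in $\X$, all of which are imported in \cite{cai}. Nor does it use the contraction theorem of \cite{chen}, which is instead a by-product. Indeed, let $V:=\min_{p\in\X}\frac1n\sum_jd^2(y_j,p)$ in Lemma~\ref{lem:net}. Then \eqref{eq:gain} gives $a^2+E\le V$, and together with $a^2\le\rho E$ this yields $a^2\le\sigma^2V$.
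\end{remark}

\begin{remark}
Inequality \eqref{eq:round} involves only one communication round, and symmetry of $W$ was never used. Theorem~\ref{thm:main} thus holds, with the same proof, for time-varying doubly stochastic matrices $W_t$ satisfying $\|W_t-\frac1n\mathbf 1\mathbf 1^\top\|_2\le\sigma<1$.
\end{remark}

\section{Conclusions}

We derived both curvature-independent regret bounds for D-ROGD from the potential already used in the single-agent analysis. Keeping the decrease of this potential under consensus removes the need for a separate analysis of how disagreement evolves, and it improves the network constant. The algorithm is unchanged, so we refer to \cite{cai} for experiments. A natural next question is whether the same cancellation survives when the Fr\'echet means are computed only approximately.

\end{document}
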